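# Linear Memory Makes Neural Policies Trainable: Global Convergence of Policy Gradient on Markovian Jump Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jansch-Porto, Hu and Dullerud proposed Markovian jump linear systems (MJLS) as a benchmark for reinforcement learning with mixed continuous and discrete states. They trained tables of linear gains and left open the optimization landscape of neural policies. We show that linear memory makes this landscape benign for every network. We attach two trainable linear filters to the network's past activity. One produces the action, and the other is subtracted from the observation. With unbounded memory, every finite-cost policy is then joined to a global optimum by a straight segment along which the cost decreases. For smooth networks, a memory of length $O(\log(1/\varepsilon))$ suffices for learning: REINFORCE with vanishing weight decay, applied to all weights, finds an $\varepsilon$-optimal policy from polynomially many rollouts. The network may have any width and any initial weights. The degree of the polynomial depends on the network's depth and the system's conditioning, but not on the dimension. For general convex costs and output feedback, the same results hold relative to the best linear controller.

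## 1. Introduction

Policy gradient methods are usually run with neural networks, but their guarantees on control benchmarks mostly concern linear policies. For the linear quadratic regulator (LQR), the cost is gradient dominated over linear gains (Fazel et al., 2018). Enlarging the policy class to piecewise linear functions can already create spurious local minima (Chen and Agazzi, 2021).

Jansch-Porto et al. (2020a) extended the benchmark to MJLS, whose state has a continuous part $x_t$ and a discrete mode $\omega_t$. They considered two parameterizations: a network fed with $(x_t,\omega_t)$, and a look-up table of linear gains. They adopted the table, noting that the landscape of the network was not understood.

We show how to make a given network globally trainable on this benchmark. The pair $(x_t,\omega_t)$ is Markov, so memory is not needed to *represent* the optimal policy. It can nevertheless be used to *find* that policy. Improving an action changes the future inputs of the network, and the network may respond badly. A filter on the network's own past activity can cancel that change exactly. The parameter space then contains a linear subspace along which the internal signals stay fixed and the cost is convex. This subspace depends on the unknown plant, but the algorithm never needs to compute it.

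We prove two main results.

1. With unbounded memory there are no spurious local minima, whatever the network is (Theorem 3). The same holds for ordinary frame stacking with a skip connection (Proposition 4).
2. With logarithmic memory, a model-free policy gradient method converges globally with polynomial sample complexity (Theorem 5).

The only stability assumption on the plant is an initial gain that stabilizes it in the mean square. We use no overparameterization and no bound on distribution mismatch. Section 4 shows that the architecture cannot simply be replaced by a network with the mode as an extra input, or by a skip connection alone.

**Related work.** For MJLS, Jansch-Porto et al. (2020b) and Rathod et al. (2021) study policy optimization over linear gains, and Sattar et al. (2021) study model-based learning. Guarantees for nonlinear policies in linear quadratic problems cover shallow ReLU networks on scalar systems (Rodriguez-Gil and Uribe, 2026), a neighborhood of a linear solution (Han et al., 2023), and fixed basis functions with a homotopy in the discount factor (Chen and Agazzi, 2021). General results for neural policies use very wide networks and assumptions on visitation measures (Wang et al., 2020). For linear output feedback, see Fallah et al. (2025), who use input-output histories, and Zheng and Tang (2026). We know of no published global finite-sample guarantee for nonlinear networks of arbitrary size, even for LQR.

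Our construction builds on known ideas. Convexity in closed-loop coordinates is the Youla parameterization (Youla et al., 1976), which we use in the form of Simchowitz et al. (2020). The two-filter structure comes from internal model control and system level synthesis (Garcia and Morari, 1982; Wang et al., 2019), and it has neural versions (Wang and Manchester, 2022; Furieri et al., 2022). Those designs use a model of the plant, whereas our filters are unconstrained and trained by policy gradient. Gains indexed by mode histories appear in Lee and Dullerud (2006). Shamir (2018) showed in supervised learning that local minima of certain residual networks are no worse than linear predictors.

## 2. Background and Preliminaries

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Fix a discount factor $\gamma\in(0,1)$. For a random sequence $h$, set
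$$
\mathbb E_\gamma[h]=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E[h_t],\qquad \|h\|_p=\big(\mathbb E_\gamma\|h\|^p\big)^{1/p}.
$$
The map $\operatorname{clip}$ truncates each coordinate to $[-M,M]$.

### 2.2. Markovian Jump Linear Systems

We consider
$$
x_{t+1}=A_{\omega_t}x_t+B_{\omega_t}u_t+e_t,\qquad o_t=S_{\omega_t}x_t+v_t, \tag{1}
$$
with $x_t\in\mathbb R^d$, $u_t\in\mathbb R^k$ and $o_t\in\mathbb R^r$. The controller observes $o_t$ and $\omega_t$. The modes form a Markov chain on $\{1,\dots,n_s\}$ with transition probabilities $p_{ij}$ and initial probabilities $\rho_i>0$. The disturbances $(x_0,e,v)$ are independent of the chain and have uniformly bounded fourth moments.

With $z_t=(x_t,u_t)$, the cost is
$$
C=\mathbb E_\gamma[c],\qquad c_t=c_{\omega_t}(z_t),
$$
where each $c_i$ is convex, nonnegative and of at most quadratic growth.

The *benchmark case* is the problem of Jansch-Porto et al. (2020a). There $o_t=x_t$, the $e_t$ are i.i.d., centered and independent of $x_0$, and $c_i=x^TQ_ix+u^TR_iu$ with $Q_i,R_i\succ0$.

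We call a linear controller *stabilizing* if its closed loop, with state matrices scaled by $\sqrt\gamma$, is mean-square stable. As in that paper, we assume that a stabilizing gain $K^0$ is given. In the benchmark case, the optimal cost $C^*$ over all causal controllers is then attained by a stabilizing law $u_t=-K^*_{\omega_t}x_t$ (Costa et al., 2006). We write
$$
u_t=-K^0_{\omega_t}o_t+w_t
$$
and regard $w$ as the control.

### 2.3. A Brief Review of Mode-Dependent Filters

A *word* of lag $j$ is a sequence $\mathbf i=(i_0,\dots,i_j)$ whose weight $\pi(\mathbf i)=\gamma^jp_{i_0i_1}\cdots p_{i_{j-1}i_j}$ is positive. Fix $p_*>0$ with $p_*\le\gamma p_{ij}$ whenever $p_{ij}>0$. Then $\pi(\mathbf i)\ge p_*^j$, and there are at most $n_sp_*^{-j}$ words of lag $j$.

A *filter* $T$ assigns a matrix $T_j(\mathbf i)$, called a tap, to each word. It acts by
$$
(Th)_t=\sum_{j=0}^tT_j(\omega_{t-j},\dots,\omega_t)\,h_{t-j}.
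$$
The composition of two filters is the filter
$$
(TT')_l(i_0,\dots,i_l)=\sum_{j=0}^lT_{l-j}(i_j,\dots,i_l)\,T'_j(i_0,\dots,i_j). \tag{2}
$$

Let $\bar\rho_i=\mathbb E_\gamma[\mathbf 1_{\omega=i}]\ge(1-\gamma)\rho_i$, and put
$$
|T_j|_p^p=\max_{i_0}\sum_{i_1,\dots,i_j}\pi(\mathbf i)\|T_j(\mathbf i)\|^p,\qquad
\langle T_j\rangle^2=\sum_{\mathbf i}\bar\rho_{i_0}\pi(\mathbf i)\|T_j(\mathbf i)\|_F^2 .
$$
For $\beta\in(0,1)$, define the *gain* and the *weight norm* by
$$
g(T)=\sum_j\beta^{-j}|T_j|_2,\qquad \|T\|_\beta^2=\sum_j\beta^{-2j}\langle T_j\rangle^2 .
$$

In a stabilized loop, $|T_j|_2$ decays geometrically. We fix $\beta$ close enough to one that all filters of the loop closed by $K^0$ have finite gain. In the benchmark case we require the same for $K^*$. By linearity,
$$
o=o^\circ+Gw,\qquad z=z^\circ+Pw, \tag{3}
$$
where $o^\circ,z^\circ$ are the signals obtained with $w=0$, and $G_0=0$.

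Our comparators are the linear controllers $w=Yo^\circ$ with $g(Y)<\infty$. We denote their costs by $C_Y$. Every stabilizing linear controller with mode-dependent matrices, static or dynamic with zero initial state, has this form for $\beta$ close to one. Indeed, substituting it into (3) expresses $w$ as an output of its closed loop driven by $o^\circ$. We call $Y$ *$\Gamma$-admissible* if
$$
(1+g(G))^2(1+g(Y))\le\Gamma .
$$
In the benchmark case, $C_Y=C^*$ for an admissible $Y$ and a finite $\Gamma$.

Finally, fix $q\in(2,4]$ with $p_*^{1/q-1/2}\le\beta^{-1/2}$. A sequence $h$ is *adapted* if $h_t$ depends only on $\omega_0,\dots,\omega_t$ and on randomness independent of the chain.

**Lemma 1.** *We have $g(TT')\le g(T)g(T')$ and $\|TT'\|_\beta\le g(T)\|T'\|_\beta$. If $h$ is adapted and $p\in\{2,q\}$, then $\|Th\|_p\le g(T)\|h\|_p$. If in addition $T_j=0$ for $j<l$, then*
$$
\|Th\|_p\le\Big(\frac{\beta^l}{(1-\beta)\min_i\bar\rho_i}\Big)^{1/2}\|T\|_\beta\,\|h\|_p. \tag{4}
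$$

*Proof.* The weight of a word factors at $i_j$. Hence the $j$th term of (2) has $|\cdot|_2$-norm at most $|T_{l-j}|_2|T'_j|_2$ and $\langle\cdot\rangle$-norm at most $|T_{l-j}|_2\langle T'_j\rangle$. Young's convolution inequality gives the first two claims.

The Markov property and Minkowski's inequality give $\|Th\|_p\le\sum_j|T_j|_p\|h\|_p$. Since $\|T_j(\mathbf i)\|\le p_*^{-j/2}|T_j|_2$, we have
$$
|T_j|_p\le p_*^{j(1/p-1/2)}|T_j|_2\le\beta^{-j/2}|T_j|_2 .
$$
This proves the third claim. For (4), use $|T_j|_2\le\langle T_j\rangle/\min_i\bar\rho_i^{1/2}$ and Cauchy–Schwarz. ∎

## 3. Policy Learning with Neural Networks

### 3.1. Policy Parameterization and Optimization Landscape

Let $f_\vartheta$ be a network with weights $\vartheta$ and $m$ outputs. Let $X$ and $U$ be filters with lags at most $H$, where $X_0=0$. Starting from $s_{-1}=0$, the policy computes
$$
\begin{aligned}
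y_t&=o_t-(Xs)_t+\sigma\xi^y_t,\\
n_t&=f_\vartheta(\operatorname{clip}y_t,\ s_{t-1},\ \omega_t)+\sigma\xi^n_t,\\
s_t&=(\operatorname{clip}y_t,\ \tanh n_t),\\
w_t&=(Us)_t+\sigma\xi^w_t .
\end{aligned}\tag{5}
$$
The vectors $\xi_t=(\xi_t^y,\xi_t^n,\xi_t^w)$ are independent standard Gaussians. We stack the two filters as $\Theta=(X;U)$ and write $\theta=(\Theta,\vartheta)$.

If $X=0$ and $H=0$, this is an ordinary network with a skip connection. The taps are look-up tables indexed by recent modes. For a single mode, they are just $H+1$ matrices.

The analysis rests on the following observation. Let $E=[I\ \ 0]$ be the static filter with $Es=\operatorname{clip}y$, so that $\|E\|_\beta=\sqrt r$.

**Lemma 2.** *Given $\Theta$ and a $\Gamma$-admissible $Y$, define*
$$
Z=X-GU,\qquad U'=Y(E+Z),\qquad X'=Z+GU' .
$$
*Let $\Theta'=(X';U')$ and $\Theta_\tau=(1-\tau)\Theta+\tau\Theta'$. Fix $\vartheta$, the modes and all noises. Then $(y,n,s)$ is the same for every $\tau\in\mathbb R$. The control under $\Theta_\tau$ is $(1-\tau)w+\tau w'$, where*
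$$
w'=Yo^\circ+\sigma(\xi^w+YG\xi^w+Y\xi^y)-Y(y-\operatorname{clip}y). \tag{6}
$$
*Moreover,*
$$
\|\Theta'\|_\beta\le\Gamma(\sqrt r+\|\Theta\|_\beta). \tag{7}
$$

*Proof.* Substituting (3) into (5) gives
$$
y=o^\circ+\sigma G\xi^w+\sigma\xi^y-Zs. \tag{8}
$$
Since $Z_0=0$, this equation and the middle two lines of (5) determine $(y,n,s)$ recursively. They involve $\Theta$ only through $Z$. As $X'-GU'=Z$, the filter $Z$ is the same for every $\Theta_\tau$.

The control is therefore affine in $\tau$, with $w'=U's+\sigma\xi^w$. By (8),
$$
(E+Z)s=o^\circ+\sigma G\xi^w+\sigma\xi^y-(y-\operatorname{clip}y),
$$
which gives (6). Lemma 1 gives
$$
\|Z\|_\beta\le(1+g(G))\|\Theta\|_\beta,\qquad
\|\Theta'\|_\beta\le\|Z\|_\beta+(1+g(G))\,g(Y)\,(\sqrt r+\|Z\|_\beta).
$$
These imply (7). ∎

We first apply this to the ideal architecture, with $\sigma=0$ and $M=H=\infty$. Its parameter $\Theta$ ranges over filters of finite weight norm.

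**Theorem 3.** *In the ideal architecture, let the network be any measurable function and let $C(\Theta)<\infty$. For every $\Gamma$-admissible $Y$,*
$$
C(\Theta_\tau)\le(1-\tau)C(\Theta)+\tau C_Y,\qquad 0\le\tau\le1 .
$$
*Hence every local minimum, and every point with no negative directional derivative, has cost at most $C_Y$. In the benchmark case, with $Y$ optimal,*
$$
C(\Theta_\tau)-C^*=(1-\tau)^2\,\big(C(\Theta)-C^*\big).
$$

*Proof.* Equation (6) becomes $w'=Yo^\circ$. By (3), the trajectory $z$ is affine in $\tau$, so the inequality follows from convexity of the stage costs. In the benchmark case, $C(\Theta_\tau)$ is a quadratic polynomial in $\tau\in\mathbb R$. It is at least $C^*$ everywhere and equals $C^*$ at $\tau=1$, which gives the identity. ∎

The segment leaves $\vartheta$ unchanged, so the conclusion also holds when $\vartheta$ is trainable. A similar argument applies to a network that simply receives past observations and actions.

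**Proposition 4 (Frame stacking).** *Let $\zeta=(o,w)$ and consider*
$$
w_t=(L\zeta)_t+Vf\big((W\zeta)_t,\omega_t\big).
$$
*Here $f$ is measurable, $V$ is a matrix, and $L,W$ are finite-gain filters whose lag-zero taps ignore $w$. From every $(L,V,W)$ with cost $C<\infty$, there is a smooth path in this class, indexed by $\tau\in[0,1)$, with cost at most $(1-\tau)C+\tau C_Y$.*

*Proof.* Let $\Pi=[I,\,-G]$, so that $\Pi\zeta=o^\circ$ on every trajectory. Define a filter $T_\tau$ acting on $\tilde\zeta=(\tilde o,\tilde w)$ by
$$
T_\tau\tilde\zeta=(\Pi\tilde\zeta+Gh,\ h),\qquad h=\frac{\tilde w-\tau Y\Pi\tilde\zeta}{1-\tau}.
$$
At $\tau=0$ it is the identity. Set
$$
L_\tau=(1-\tau)LT_\tau+\tau Y\Pi,\qquad V_\tau=(1-\tau)V,\qquad W_\tau=WT_\tau .
$$
These filters have finite gain, and their lag-zero taps ignore $w$ because $G_0=0$.

Let $\zeta^\tau$ be the trajectory with input $(1-\tau)w+\tau Yo^\circ$. Then $T_\tau\zeta^\tau=\zeta$, so $\zeta^\tau$ solves the new closed-loop recursion. That solution is unique, and convexity finishes the proof. ∎

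### 3.2. REINFORCE with Vanishing Weight Decay

Now let $H$ and $M$ be finite and $\sigma>0$. The endpoint $\Theta'$ has infinitely many taps and must be truncated. Mean-square stability permits heavy tails, so a small truncation error need not have a small effect on the gradient. We address this by capping the training costs at a level $b$.

Let $\kappa_t=\|y_t-\operatorname{clip}y_t\|^2$ and define
$$
\begin{aligned}
\hat C(\theta)&=\mathbb E_\gamma[\min(c,b)],\\
\Psi(\theta)&=r+\|\Theta\|_\beta^2+\|\vartheta\|^2+\Lambda\,\mathbb E_\gamma[\min(\kappa,b)],\\
F_\lambda(\theta)&=\hat C(\theta)+\lambda\Psi(\theta).
\end{aligned}
$$
Gradients are Euclidean gradients in the table entries and network weights.

Let $\mu_t$ collect the three conditional means of $(y_t,n_t,w_t)$ in (5), and put
$$
\ell_t=\min(c_t,b)+\lambda\Lambda\min(\kappa_t,b).
$$
Draw a horizon $\bar t$ with $\mathbb P(\bar t=t)=(1-\gamma)\gamma^t$. One rollout up to time $\bar t$ gives the REINFORCE estimate (Williams, 1992)
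$$
\frac{\ell_{\bar t}}{\sigma}\sum_{t\le\bar t}(\partial_\theta\mu_t)^T\xi_t
+\lambda\nabla_\theta\Big(\|\vartheta\|^2+\sum_{j\le\min(\bar t,H)}\beta^{-2j}\|\Theta_j(\omega_{\bar t-j},\dots,\omega_{\bar t})\|_F^2\Big). \tag{9}
$$
The recorded signals are held fixed when differentiating. This estimate uses neither the system matrices nor the transition probabilities.

> **Algorithm 1.** Start from $\theta=\theta^0$ and $\lambda=\lambda_0$. Repeat the following until $\lambda$ has been halved $J$ times, then return $\theta$.
>
> 1. Average (9) over $N$ independent rollouts to obtain $\widehat{\nabla F}$.
> 2. If $\|\widehat{\nabla F}\|>3\nu/4$, set $\theta\leftarrow\theta-\eta\widehat{\nabla F}$. Otherwise set $\lambda\leftarrow\lambda/2$.

### 3.3. Global Convergence

The initial network weights are arbitrary, as are the lag-zero entries of $U$ that multiply $\tanh n_t$. All other taps start at zero.

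Let $a\ge2$ be an upper bound on each of the following:

- $d,k,r,m,n_s$ and the number of network weights;
- $1/(1-\gamma)$, $1/\min_i\rho_i$ and $\|\theta^0\|$;
- the fourth moments of the disturbances and the gains of the loop closed by $K^0$;
- $\sup_{i,z}c_i(z)/(1+\|z\|^2)$;
- $1/\varepsilon$ and $1/\delta$, where $\varepsilon,\delta\in(0,1)$ are the accuracy and failure probability.

We assume that $f_\vartheta$ is twice continuously differentiable in $\vartheta$. We also assume that its first two derivatives have norm at most $(aM(1+\|\vartheta\|))^D$ when its continuous inputs have entries bounded by $M\ge1$. Multilayer networks with tanh, softplus or GELU activations satisfy this with $D$ proportional to their depth. Any frozen measurable network satisfies it trivially.

A quantity is called *polynomial* if it is at most $a^c$, where $c$ depends only on $\Gamma,\beta,p_*$ and $D$. Constants in $O(\cdot)$ have the same dependence.

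**Theorem 5.** *One can choose $H=O(\log a)$ and the remaining hyperparameters, using only $a,\varepsilon,\Gamma,\beta,p_*,D$, so that the following holds with probability at least $1-\delta$. Algorithm 1 stops after polynomially many rollouts, every iterate has cost at most $C(\theta^0)+\varepsilon$, and the output satisfies*
$$
C(\theta)\le C_Y+\varepsilon\qquad\text{for every $\Gamma$-admissible }Y .
$$
*In the benchmark case, taking $\Gamma$ large enough that the optimal controller is admissible gives $C(\theta)\le C^*+\varepsilon$.*

Here $C$ is the true, uncapped, infinite-horizon cost, including the exploration noise. Rollouts have mean length $1/(1-\gamma)$, and the number of parameters is polynomial. For fixed $\Gamma,\beta,p_*,D$, the memory grows only logarithmically with $1/(1-\gamma)$. The bound on the iterates shows that an initial policy that already beats all linear controllers keeps its advantage, up to $\varepsilon$.

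The proof also yields a landscape result for a single finite-dimensional objective.

**Corollary 6.** *Fix $\varepsilon\in(0,1)$ and $\bar F>0$. There are $\sigma,\Lambda>0$ such that, for every $M\ge1$ and suitable finite $b,H$, the following holds. Every stationary point of $\hat C+(\varepsilon/\Gamma)\log\Psi$ with value at most $\bar F$ satisfies $C\le C_Y+6\varepsilon$ for every $\Gamma$-admissible $Y$.*

Both proofs are in Appendix A.

## 4. Examples

### 4.1. The Mode Cannot Be Just Another Input

Consider the scalar system
$$
x_{t+1}=2x_t+\omega_tu_t+e_t,
$$
with independent uniform signs $\omega_t$, standard Gaussian noise, cost $x^2+u^2$ and $\gamma\ge1/4$. The look-up law $u_t=-2\omega_tx_t$ has finite cost. However, *every globally Lipschitz network that receives an embedding of $\omega_t$ as an ordinary input, and outputs $u_t$, has infinite cost.*

To see this, note that flipping the current mode changes such a network's action by at most a constant $2\alpha$. Condition on $x_t$ and the past, but not on $\omega_t$. The conditional mean of $x_{t+1}$ is within $\alpha$ of $2x_t$, so
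$$
\mathbb E\big[\,|x_{t+1}|-\alpha\ \big|\ x_t,\text{past}\big]\ge2(|x_t|-\alpha).
$$
The event $|x_1|\ge\alpha+1$ has some probability $p_0>0$. Iterating on this event gives $\mathbb E[x_t^2]\ge p_0^2\,4^{t-1}$, and the cost diverges.

### 4.2. A Skip Connection Is Not Enough

Consider $x_{t+1}=u_t$ with $x_0=0$, $o_t=x_t$, no noise, $K^0=0$ and cost $x^2+u^2$. The optimal cost is zero. In the ideal architecture, take $\beta^2<\gamma$ and freeze $X=0$.

Let $\phi(x)=\mathbf 1_{x<1}$. Choose a frozen network with $\tanh n_t=\phi(y_t)/2$, and let $U$ have the single tap $[0\ \ 2]$. The state alternates between 0 and 1, and $C=1$.

This is a local minimum over *all* filters $U$. Put $\mathcal V(x)=x^2+\phi(x)+\gamma/(1-\gamma)$. The inequality
$$
x^2+u^2+\gamma\mathcal V(u)\ge\mathcal V(x) \tag{10}
$$
is equivalent to $(1+\gamma)u^2+\gamma\phi(u)\ge\phi(x)+\gamma$. Checking the two values of $\phi(x)$ shows that it holds whenever $|u-\phi(x)|\le1-(1+\gamma)^{-1/2}$.

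A perturbation $\tilde U$ satisfies $\sum_j\|\tilde U_j\|\le(1-\beta^2/\gamma)^{-1/2}\|\tilde U\|_\beta$. If this is small enough, induction shows that $|x_t|\le2$ and that the condition on $u_t$ holds for all $t$. Summing (10) with weights $(1-\gamma)\gamma^t$ gives $C\ge(1-\gamma)\mathcal V(0)=1$.

Once $X$ is trainable, Lemma 2 gives a way out. The actions shrink by a factor $1-\tau$, while $X$ restores the network's original input. The cost falls as $(1-\tau)^2$.

## 5. Conclusion

Two linear filters remove the spurious local minima of an arbitrary neural policy on the MJLS benchmark. They also give a global finite-sample guarantee for model-free training of smooth networks.

The guarantee has limits. Its exponent depends on the system, and we have not tried to make it small. The tables can grow exponentially with $H$. Outside the benchmark case, we compare with linear controllers, which need not be optimal. Removing any of these limits would be a natural next step.

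---

# Supplementary Material

## A. Convergence of Algorithm 1

The proof has three steps.

1. Show that $F_\lambda$ is smooth and that its gradient can be estimated.
2. Use Lemma 2 to bound the suboptimality at an almost stationary point by a multiple of the penalty $\lambda\Psi$.
3. Deduce that each halving of $\lambda$ removes a fixed fraction of the remaining gap.

We repeatedly use two bounds. First, $\|s_t\|\le M\sqrt{r+m}$. Second, $\min_i\bar\rho_i\ge a^{-2}$, so a filter with lags at most $H$ has Euclidean norm
$$
\|T\|\le a\,p_*^{-H/2}\|T\|_\beta. \tag{11}
$$

### A.1. Smoothness and Gradient Estimation

**Lemma 7.** *The function $F_\lambda$ is twice continuously differentiable, and (9) is an unbiased estimate of its gradient. Suppose that $\lambda,\sigma\le1$, that $\bar\Psi,M,\Lambda,b,1/\sigma$ are polynomial, and that $H=O(\log a)$. Then there is a polynomial $\mathcal L\ge1$ such that, within distance one of $\{\Psi\le\bar\Psi\}$, we have $\|\nabla^2F_\lambda\|\le\mathcal L$ and (9) has second moment at most $\mathcal L^2$.*

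*Proof.* Condition on the modes and disturbances. The variables $y_0,n_0,w_0,\dots,y_t,n_t,w_t$ then have a joint density that is a product of Gaussian densities. The loss $\ell_t$ is a function of these variables that does not involve $\theta$ and takes values in $[0,(1+\lambda\Lambda)b]$.

On a bounded parameter set, the first two derivatives of every $\mu_l$ are bounded by some $\mathcal L_0\ge1$, uniformly over the recorded signals. We may therefore differentiate twice under the integral. Let primes denote derivatives in a unit parameter direction, and put $\Sigma_t=\sigma^{-1}\sum_{l\le t}\mu_l'\cdot\xi_l$. Then
$$
(\mathbb E\ell_t)'=\mathbb E[\ell_t\Sigma_t],\qquad
(\mathbb E\ell_t)''=\mathbb E\Big[\ell_t\Big(\Sigma_t^2+\sum_{l\le t}\Big(\frac{\mu_l''\cdot\xi_l}{\sigma}-\frac{\|\mu_l'\|^2}{\sigma^2}\Big)\Big)\Big].
$$
Each block of $\mu_l'$ and $\mu_l''$ is determined before the corresponding noise is drawn. Hence $\mathbb E\Sigma_t^2\le(t+1)\mathcal L_0^2/\sigma^2$, and
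$$
|(\mathbb E\ell_t)''|\le(1+\lambda\Lambda)\,b\,(t+1)\big(2\mathcal L_0^2/\sigma^2+\mathcal L_0/\sigma\big).
$$
These bounds are summable against $(1-\gamma)\gamma^t$.

The sum over $j$ in (9) has expectation $\|\Theta\|_\beta^2$, so the estimate is unbiased. The quadratic penalties have Hessian norm at most $2\beta^{-2H}$.

Under the stated hypotheses, (11) shows that $\|\theta\|$ is polynomial. So are $\mathcal L_0$, $\beta^{-2H}$ and the number of parameters. This gives the Hessian bound. Summing the bound on $\mathbb E\Sigma_t^2$ over coordinate directions gives the second-moment bound. ∎

### A.2. Gradient Domination with Finite Memory

**Lemma 8.** *There are constants $c_1,c_2,c_3$, depending only on $\Gamma,\beta,p_*$, with the following property. Given $\bar\Psi,M\ge1$, set*
$$
\sigma=a^{-c_1},\qquad \Lambda=\bar\Psi/\sigma^2,\qquad b=(a\bar\Psi M)^{c_2},\qquad H=\lceil c_3\log(a\bar\Psi M)\rceil .
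$$
*If $\Psi(\theta)\le\bar\Psi$, then $C(\theta)\le\hat C(\theta)+\varepsilon$. Moreover, for all $\lambda\in(0,1]$ and all $\Gamma$-admissible $Y$,*
$$
C(\theta)-C_Y\le3\Gamma\lambda\Psi(\theta)+3\varepsilon+\mathcal K\,\|\nabla F_\lambda(\theta)\|,\qquad
\mathcal K=3\Gamma a\,\bar\Psi^{1/2}p_*^{-H/2}. \tag{12}
$$

*Proof.* We choose $c_1$ in part (ii), independently of the other two constants. We then choose $c_2$ as in part (i) and $c_3$ as in part (iv).

*(i) Effect of the cap.* By (4) with $l=0$, (3) and Lemma 1, both $\|z\|_q$ and $\|y\|_q$ are at most $(a\bar\Psi M)^{O(1)}$. This bound does not involve $b$ or $H$. For a nonnegative sequence $h$,
$$
\mathbb E_\gamma[h\mathbf 1_{h\ge b}]\le b^{1-q/2}\,\mathbb E_\gamma[h^{q/2}].
$$
Since $q>2$, a large enough $c_2$ gives
$$
\mathbb E_\gamma[c\mathbf 1_{c\ge b}]\le\varepsilon,\qquad \mathbb E_\gamma[\kappa\mathbf 1_{\kappa\ge b}]\le\sigma^2 .
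$$
Hence $C\le\hat C+\varepsilon$ and
$$
\|y-\operatorname{clip}y\|_2^2\le\bar\Psi/\Lambda+\sigma^2=2\sigma^2. \tag{13}
$$

*(ii) Cost of the endpoint.* Take $\Theta'$ from Lemma 2. Let $z'$ be its trajectory, and let $z^Y$ be the comparator's trajectory. By (3), (6), (13) and Lemma 1,
$$
\|z'-z^Y\|_2\le a^{O(1)}\sigma,\qquad \|z'\|_2\le a^{O(1)} .
$$
These exponents do not depend on $c_1,c_2,c_3$.

Convexity and $0\le c_i(z)\le a(1+\|z\|^2)$ imply that subgradients at $z$ have norm at most $4a(1+\|z\|)$. To check this, move a distance $1+\|z\|$ in the direction of the subgradient. Cauchy–Schwarz now gives
$$
C(\Theta')-C_Y\le4a(1+\|z'\|_2)\,\|z'-z^Y\|_2\le\varepsilon
$$
for a large enough $c_1$.

*(iii) Descent along the segment.* Put $\Phi=\mathbb E_\gamma[\ell]$, which is also defined for infinite filters. Then
$$
F_\lambda=\Phi+\lambda\big(r+\|\Theta\|_\beta^2+\|\vartheta\|^2\big).
$$
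By Lemma 2, $\kappa_t$ does not change along $\Theta_\tau$. Let $c_t^\tau$ and $c_t'$ be the stage costs under $\Theta_\tau$ and $\Theta'$. For $0\le\tau\le1$,
$$
\min(c^\tau_t,b)-\min(c_t,b)\le\tau(c_t'-c_t)\mathbf 1_{c_t<b}.
$$
This follows from convexity when $c_t<b$. Otherwise the left side is nonpositive. Parts (i) and (ii) then give
$$
\Phi(\Theta_\tau)-\Phi(\Theta)\le\tau\big(C_Y-C(\theta)+2\varepsilon\big). \tag{14}
$$

*(iv) Truncation.* Write $\Theta'-\Theta=\Delta+\Delta^+$, where $\Delta$ contains the lags up to $H$ and $\Delta^+$ the rest. By (7), both have weight norm at most $3\Gamma\bar\Psi^{1/2}$.

On the same recorded history, the conditional means under $\Theta_\tau$ and $\Theta+\tau\Delta$ differ at time $l$ by a vector of norm $\tau\|(\Delta^+s)_l\|$. The relative entropy between their trajectory laws up to time $t$ is therefore
$$
\frac{\tau^2}{2\sigma^2}\sum_{l\le t}\mathbb E\|(\Delta^+s)_l\|^2,
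$$
with the expectation taken under $\Theta_\tau$. Pinsker's inequality, followed by Jensen's inequality over $t$, gives
$$
|\Phi(\Theta+\tau\Delta)-\Phi(\Theta_\tau)|\le\frac{\tau(1+\Lambda)b}{2\sigma\sqrt{1-\gamma}}\,\|\Delta^+s\|_2. \tag{15}
$$
By (4),
$$
\|\Delta^+s\|_2\le3\Gamma aM\Big(\frac{(r+m)\bar\Psi\beta^H}{1-\beta}\Big)^{1/2}.
$$
A large enough $c_3$ thus makes (15) at most $\tau\varepsilon$.

*(v) Conclusion.* Since $\Theta$ has no lags above $H$, (7) gives
$$
\frac{d}{d\tau}\Big|_{\tau=0}\|\Theta+\tau\Delta\|_\beta^2
\le2\|\Theta\|_\beta\|\Theta'\|_\beta
\le\Gamma\big(r+3\|\Theta\|_\beta^2\big)\le3\Gamma\Psi(\theta).
$$
Combine this with (14) and (15), divide by $\tau$, and let $\tau\downarrow0$. We obtain
$$
\langle\nabla F_\lambda(\theta),(\Delta,0)\rangle\le C_Y-C(\theta)+3\varepsilon+3\Gamma\lambda\Psi(\theta).
$$
By (11), $\|\Delta\|\le\mathcal K$. Cauchy–Schwarz gives (12). ∎

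### A.3. Proof of Theorem 5

We prove the theorem with $6\varepsilon$ in place of $\varepsilon$, which suffices after rescaling.

*Choice of parameters.* At $\theta^0$, the control $w$ is Gaussian noise plus a term bounded independently of $M$, and $X=0$. Hence $C(\theta^0)$ and $\|y\|_q$ have polynomial bounds that hold for every $M$ and every $\sigma\le1$. Let $\bar F\ge C(\theta^0)+1$ be such a bound. Set
$$
\lambda_0=\frac{\varepsilon}{2a^2},\qquad J=\lceil8\Gamma\log(\bar F/\varepsilon)\rceil,\qquad \bar\Psi=\frac{2^J\bar F}{\lambda_0}.
$$
Take $\sigma$ and $\Lambda$ from Lemma 8. They do not depend on $M$.

At $\theta^0$ we have $\mathbb E_\gamma[\kappa]\le M^{2-q}\|y\|_q^q$. Choose a polynomial $M$ for which this is at most $1/\Lambda$. Then $\Psi(\theta^0)\le a+a^2+1\le2a^2$, so
$$
F_{\lambda_0}(\theta^0)\le C(\theta^0)+\varepsilon\le\bar F .
$$
Next take $b,H,\mathcal K$ from Lemma 8 and $\mathcal L$ from Lemma 7. Put $\nu=\varepsilon/\mathcal K$ and $\eta=1/(2\mathcal L)$. Then $H=O(\log a)$, and the other parameters and their reciprocals are polynomial.

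*Termination.* Suppose for now that every gradient estimate has error at most $\nu/4$. We show by induction that the current value $F_\lambda(\theta)$ never increases.

While $F_\lambda(\theta)\le\bar F$, we have $\Psi(\theta)\le\bar\Psi$, because $\lambda\ge2^{-J}\lambda_0$. A gradient step has length at most $\eta(\mathcal L+\nu/4)\le1$, so Lemma 7 applies along it. When a step is taken, $\langle\nabla F_\lambda,\widehat{\nabla F}\rangle\ge\frac23\|\widehat{\nabla F}\|^2$. The objective therefore falls by at least
$$
\Big(\frac23-\frac14\Big)\eta\|\widehat{\nabla F}\|^2\ge\frac{\eta\nu^2}{5}.
$$
Halving $\lambda$ also lowers the objective. This completes the induction.

Since $F_\lambda\ge0$, the algorithm stops within $I=\lceil5\bar F/(\eta\nu^2)\rceil+J$ iterations. By Lemma 8, every iterate satisfies
$$
C\le\hat C+\varepsilon\le F_{\lambda_0}(\theta^0)+\varepsilon\le C(\theta^0)+2\varepsilon .
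$$

Given that all earlier estimates were accurate, Chebyshev's inequality bounds the probability of an inaccurate one by $16\mathcal L^2/(N\nu^2)$. With $N=\lceil16a\mathcal L^2I/\nu^2\rceil$, all estimates are accurate with probability at least $1-1/a\ge1-\delta$. The total number of rollouts is then at most $NI$, which is polynomial.

*Progress between halvings.* Fix an admissible $Y$. Let $\lambda_j=2^{-j}\lambda_0$, let $\theta^j$ be the iterate at the $j$th halving, and define
$$
E_j=F_{\lambda_j}(\theta^j)-C_Y-4\varepsilon,\qquad
E_j'=F_{\lambda_j}(\theta^{j+1})-C_Y-4\varepsilon .
$$
Descent gives $E_j'\le E_j$. The halving rule gives $\|\nabla F_{\lambda_j}(\theta^{j+1})\|\le\nu$. Using (12), $\hat C\le C$ and $\Gamma\ge1$, we obtain
$$
E_j'\le(3\Gamma+1)\lambda_j\Psi(\theta^{j+1})\le4\Gamma\lambda_j\Psi(\theta^{j+1}).
$$
Consequently,
$$
E_{j+1}=E_j'-\tfrac12\lambda_j\Psi(\theta^{j+1})
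\le\Big(1-\frac1{8\Gamma}\Big)E_j'
\le\Big(1-\frac1{8\Gamma}\Big)E_j .
$$
Since $E_0\le\bar F$, the choice of $J$ gives $E_J\le\varepsilon$. Therefore
$$
C(\theta^J)\le F_{\lambda_J}(\theta^J)+\varepsilon\le C_Y+6\varepsilon .
$$
Neither the algorithm nor the event of accurate estimates depends on $Y$, so this holds for all admissible $Y$ at once. ∎

### A.4. Proof of Corollary 6

Apply Lemma 8 with $\bar\Psi=\exp(\Gamma\bar F/\varepsilon)$. A stationary point $\theta$ with value at most $\bar F$ has $1\le\Psi(\theta)\le\bar\Psi$. It is also a stationary point of $F_\lambda$ for $\lambda=\varepsilon/(\Gamma\Psi(\theta))\le1$. Inequality (12) then gives $C(\theta)-C_Y\le6\varepsilon$. ∎
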